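# Worst-Case Optimal Average Dwell-Time Bounds for Switched Linear Systems with an Uncertain Zooming Quantizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider switched linear systems with state jumps whose output passes through a zooming quantizer centered at the origin. The mode is measured, and every mode is stabilizable and observable. The controller knows the range $M$ and the error bound $\Delta$ of the quantizer but not its thresholds, which may drift. We ask how small the average dwell time can be if one ratio $\epsilon=\Delta/M$ is to serve for all chatter bounds. For small $\epsilon$, we show that $\tau_L+O(\epsilon^{1/r})$ suffices, where $\tau_L$ is the multiple-Lyapunov-function bound for state feedback and $r+1\ge2$ bounds the observability indices. Two examples show that no deterministic causal controller does better in general. In the first, the remainder has exactly this order. The second can be stabilized from its exact output for every positive average dwell time, yet needs $\tau_L$ for every $\epsilon>0$. Below $\tau_L$, the least $M/\Delta$ that stabilizes this example is exponential in the chatter bound, and we find it up to a factor independent of that bound.

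## I. Introduction

A quantizer with finitely many values can stabilize a linear plant asymptotically if its scale is adjusted on line. This "zooming" technique [2], [3] needs very little knowledge of the quantizer, namely its range, its error bound, and a dead zone around the origin.

For switched systems, the standard tool is the average dwell-time condition of Hespanha and Morse [4]. It is obtained from one Lyapunov function per mode. It does not involve the chatter bound, that is, the number of switches allowed in a rapid burst.

The two techniques have been combined for state feedback [5]–[7] and for output feedback [1], [8], [9]. Wakaiki and Yamamoto [1] treat continuously measured outputs, a known mode, and state jumps. They prove that an observer-based controller with a zooming quantizer is stabilizing if $M/\Delta$ and the average dwell time are large enough. Neither requirement depends on the chatter bound. Their dwell-time bound comes from Lyapunov functions for the joint dynamics of the plant and the observer.

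Here we determine how far this bound can be improved, in the worst case over plants, when the controller and the zoom rule are both free. The quantizer is known only through the inequalities used in [1] and may vary in time within them. We obtain three results.

1. The observer can be removed from the bound. What remains is the state-feedback bound $\tau_L$, plus a term of order $(\Delta/M)^{1/r}$ for small $\Delta/M$.
2. The order of this term is optimal.
3. The term $\tau_L$ cannot be replaced by the threshold for exact measurements. For a second-order plant, that threshold is zero, whereas the threshold over all chatter bounds equals $\tau_L$ at every finite resolution.

The obstruction is a stable component of the output that the input cannot move. The quantizer must cover this component, so it cannot resolve the other components below a fixed fraction of its size. A burst of switches amplifies the unresolved part and transfers it to the immovable component. The process then repeats on a larger scale.

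The closest positive result is due to Berger and Jungers [7]. They recover the state-feedback bound at a sufficiently high data rate when the coder reads the whole state. Their impossibility result concerns arbitrary switching with an unknown mode, whereas in ours the mode is known and the sampling rate is unlimited. Della Rossa and Tanwani [10] show that multiple Lyapunov functions are necessary for a strengthened stability estimate of a given autonomous system. We assume only convergence and allow all controllers. Limits imposed by relative measurement errors are also known for non-switched stochastic systems [11].

Section II describes the closed loop and states the results. Sections III and IV prove the upper and the lower bounds. Section V evaluates one example numerically, and Section VI concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $f(t^-)$ for a left limit. Logarithms are natural.

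## II. The optimal average dwell time under quantized output feedback

### A. Switched linear systems

Let $\sigma:[0,\infty)\to\mathcal P$ be right-continuous and piecewise constant, with $\mathcal P$ finite. The plant is
$$
\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x, \tag{1}
$$
with $x(t)=R_{\sigma(t),\sigma(t^-)}x(t^-)$ at each switching time. Let $N_\sigma(t,s)$ count the switches in $(s,t]$. The class $\mathcal S(\tau_a,N_0)$, with *average dwell time* $\tau_a>0$ and *chatter bound* $N_0\in\{1,2,\dots\}$, is defined by
$$
N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad(t>s\ge0). \tag{2}
$$

**Assumption 2.1.** For an integer $r\ge1$ and every $p\in\mathcal P$, the matrix obtained by stacking $C_p,C_pA_p,\dots,C_pA_p^r$ has full column rank. There are gains $K_p$, norms $|\cdot|_p$, and numbers $\lambda>0$ and $c\ge1$ such that
$$
|e^{(A_p+B_pK_p)t}x|_p\le e^{-\lambda t}|x|_p,\qquad |R_{p',p}x|_{p'}\le c|x|_p
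$$
for all $x$, $t\ge0$, and $p'\ne p$.

Such data exist exactly when all modes are stabilizable and observable. The associated state-feedback bound [4] is
$$
\tau_L:=\frac{\log c}{\lambda}.
$$

### B. Quantizer

Fix $M>\Delta>0$ and put $\epsilon:=\Delta/M$. Following [1], [3], we use finite-valued maps $q$ such that
$$
\begin{aligned}
|z|\le M&\ \Rightarrow\ |q(z)-z|\le\Delta,\\
|z|>M&\ \Rightarrow\ |q(z)|>M-\Delta,\\
|z|\le\Delta_0&\ \Rightarrow\ q(z)=0.
\end{aligned}\tag{3}
$$
We take $\Delta_0=\Delta/4$; any smaller positive value would also do. An *admissible quantizer* is a jointly Borel family $(q_t)_{t\ge0}$ of such maps with a common finite range. The controller receives
$$
v(t)=\mu(t)\,q_t\big(y(t)/\mu(t)\big),
$$
where $\mu(t)>0$ is the "zoom" parameter. The dependence on $t$ models uncertain thresholds. The estimates in [1] also use nothing about the quantizer beyond (3).

### C. Controller

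A *scheme* is a deterministic causal rule that generates a piecewise constant $\mu$ and a locally integrable $u$ from $\sigma$ and $v$. It may be nonlinear and have unlimited memory. It may depend on the plant, $M$, $\Delta$, $\tau_a$, and $N_0$, but not on $(q_t)$.

We require only well-posedness. For every $x(0)$, every $\sigma\in\mathcal S(\tau_a,N_0)$, and every admissible quantizer, a closed-loop solution exists, and every solution on a bounded interval can be continued to $[0,\infty)$.

A scheme *stabilizes on* $\mathcal S(\tau_a,N_0)$ if it has the following two properties.

(i) *Convergence to the origin:* $x(t)\to0$ for every $x(0)$, every $\sigma$ in the class, and every admissible quantizer.

(ii) *Lyapunov stability:* $\sup_t|x(t)|\to0$ as $x(0)\to0$, uniformly in these signals and quantizers.

Let $\tau^*(\epsilon)$ be the infimum of those $\tau_a$ such that, for every $N_0$, some scheme stabilizes on $\mathcal S(\tau_a,N_0)$. Rescaling $\mu$ shows that it depends on $M$ and $\Delta$ only through $\epsilon$.

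### D. Main results

**Theorem 2.2.** *Under Assumption 2.1, there are $\epsilon_0,\overline\kappa>0$ with the following property. For each $\epsilon\le\epsilon_0$, one scheme stabilizes on $\mathcal S(\tau_a,N_0)$ for all $N_0$ and all*
$$
\tau_a>\tau_L+\overline\kappa\,\epsilon^{1/r}. \tag{4}
$$

The next two theorems concern the two terms in (4).

**Theorem 2.3.** *For every integer $r\ge1$ and all $c>1$ and $\lambda>0$, there is a three-mode plant of order $r+2$ that satisfies Assumption 2.1 with these values and for which*
$$
\tau^*(\epsilon)\ge\tau_L+\underline\kappa\,\epsilon^{1/r}
$$
*for some $\underline\kappa>0$ and all sufficiently small $\epsilon$.*

**Theorem 2.4.** *Let $c>1$ and $\lambda>0$. Consider the two-mode plant*
$$
A_p=-\lambda I,\quad B_p=\begin{bmatrix}1\\1\end{bmatrix},\quad C_p=I,\quad R_{1,2}=R_{2,1}=\begin{bmatrix}1&0\\0&c\end{bmatrix}, \tag{5}
$$
*which satisfies Assumption 2.1 with $K_p=0$ and the Euclidean norm.*

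*(a) For every $\tau_a>0$, a static feedback of the exact output gives exponential stability on $\mathcal S(\tau_a,N_0)$ for all $N_0$.*

*(b) Let $\tau_a<\tau_L$ and $G:=e^{\lambda(\tau_L-\tau_a)N_0}$. No scheme stabilizes on $\mathcal S(\tau_a,N_0)$ if $M/\Delta<G/15$. Some scheme does if*
$$
\frac M\Delta\ge\frac{3G}{1-e^{-\lambda\tau_aN_0}}. \tag{6}
$$

*(c) We have $\tau^*(\epsilon)=\tau_L$ for every $\epsilon\in(0,1)$.*

Thus, over all chatter bounds, quantized feedback gives (5) the same threshold as no feedback at all. The gap between exact and quantized measurements can also be produced without jumps or without drift.

**Theorem 2.5.** *(a) For every $\tau>0$, there is a third-order plant without jumps that satisfies Assumption 2.1 and has $\tau^*(\epsilon)\ge1$ for all $\epsilon\in(0,1)$, although a static feedback of the exact output gives exponential stability on every $\mathcal S(\tau,N_0)$.*

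*(b) One can append two stable, measured, autonomous states to each of the above plants, without changing $r$, $c$, or $\lambda$, so that the lower bounds hold for time-invariant quantizers. The destabilizing quantizer depends on the scheme and has finitely many Borel quantization regions.*

**Remark 2.6.** (a) Restrict the quadratic Lyapunov functions of [1] to the subspace of zero estimation error. Their square roots satisfy Assumption 2.1 with a value of $\tau_L$ that is at most the dwell-time bound of [1]. In (4), we may optimize over norms without regard to any observer.

(b) For (5), take the feedback gain $0$, the observer gain $-I$, and the Lyapunov matrix $I$ in [1]. If $\epsilon<\min\{\lambda,1/2\}$, the bound there can be brought arbitrarily close to $(\log c)/(\lambda-\epsilon)$. By Theorem 2.4, this is optimal among all schemes as $\epsilon\to0$.

(c) The lower bounds are not asserted for a controller that knows the exact thresholds, since crossing times then carry exact information [12]. They also do not cover quantizers with a movable center, such as those in [5], [8].

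## III. The proof of the upper bound

Choose $a\ge2$, $b\ge\lambda$, and $C_{\max}>0$ such that, for all $p$, $x$, and $t\ge0$,
$$
|e^{A_pt}x|_p\le e^{at}|x|_p,\quad |B_pK_px|_p\le b|x|_p,\quad |C_px|\le C_{\max}|x|_p.
$$
Put $\alpha:=a+\lambda$.

We divide time into consecutive half-open *windows*. A window has a nominal length, and it ends when that length has elapsed or at the next switch, whichever comes first. It is *complete* if it lasts for its nominal length. Reconstruction on windows that restart at switches is used in [8]. Our new step is to adapt the window length to the current uncertainty.

### A. Bounding the state by "zooming out"

We start from a standard short-time observability estimate; see [13].

**Lemma 3.1.** *There is $\Upsilon>0$ such that, for all $p$, $x$, and $h\in(0,1]$,*
$$
|x|_p\le\Upsilon h^{-r}\left(\frac1h\int_0^h|C_pe^{A_pt}x|^2dt\right)^{1/2}.
$$

*Proof.* For $s\in[0,1]$,
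$$
C_pe^{A_phs}x=\sum_{j=0}^r\frac{h^jC_pA_p^jx}{j!}s^j+O(h^{r+1}|x|).
$$
The $L^2[0,1]$ norm of the polynomial is at least a constant times its largest coefficient. By the rank condition, this is at least a constant times $h^r|x|$. This proves the claim for small $h$. For the remaining $h$, it follows from positivity of the observability Gramian. ∎

Set $u=0$ and use windows of nominal length $\delta$. On window $k=0,1,\dots$, set $\mu=(2ce^a)^k$. Stop at the end $s_0$ of the first complete window throughout which $|v|\le(M-\Delta)\mu$.

**Lemma 3.2.** *Let $\epsilon<1/2$ and $0<\delta\le\min\{1,\tau_a/2\}$. Then $s_0$ is finite and*
$$
|x(s_0)|_{\sigma(s_0)}\le\rho_0:=ce^a\Upsilon\delta^{-r}M\mu(s_0^-).
$$
*For bounded $x(0)$, both $s_0$ and $\rho_0$ are bounded uniformly over $\mathcal S(\tau_a,N_0)$ and all admissible quantizers.*

*Proof.* On window $k$, we have $|y|/\mu\le C_{\max}e^a2^{-k}|x(0)|_{\sigma(0)}$. This eventually falls below $M-2\Delta$, and then $|v|\le(M-\Delta)\mu$. If $n$ consecutive windows are incomplete, (2) gives $n\le N_0+n\delta/\tau_a$, so $n\le2N_0$. This bounds the number of windows in the stage.

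On the last window, (3) gives $|y|\le M\mu$. Lemma 3.1 bounds the state at its beginning. The factor $ce^a$ accounts for the flow and a possible jump at its end. ∎

### B. Adapting the window length while "zooming in"

Define
$$
\delta:=(4\Upsilon C_{\max}\epsilon)^{1/r},
$$
and choose $\epsilon_0<1/2$ so that $16\alpha b\delta\le\lambda$ for $\epsilon\le\epsilon_0$. Then $\alpha\delta\le\log2$ and $e^{4b\delta}\le2$.

Let $[s_k,s_{k+1})$, $k\ge0$, be the windows of this stage. We maintain an estimate $\xi$ and numbers $\rho_k>0$ and $\gamma_k\in(0,1]$, starting from $\xi(s_0)=0$ and $\gamma_0=1$. Window $k$ has nominal length
$$
h_k:=\delta\gamma_k^{-1/r}.
$$
On this window, with $p=\sigma(s_k)$, we use
$$
\dot\xi=(A_p+B_pK_p)\xi,\qquad u=K_p\xi,\qquad \mu=2C_{\max}\rho_k/M.
$$

Let $\ell_k:=s_{k+1}-s_k$. Let $f_k$ be $1$ if the window is complete and $0$ otherwise. Let $n_k$ be $1$ if $s_{k+1}$ is a switching time and $0$ otherwise. At $s_{k+1}$ we perform three updates.

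1. If $f_k=1$, find the vector $z$ for which $C_pe^{A_pt}z$ best approximates $(v-C_p\xi)(s_k+t)$ in $L^2[0,h_k]$, and add $e^{A_ph_k}z$ to $\xi$.
2. If $n_k=1$, apply the jump matrix to $\xi$.
3. Set
$$
\rho_{k+1}:=c^{n_k}e^{4b\delta-\lambda\ell_k}\rho_k,\qquad
\gamma_{k+1}:=\min\{1,\,2^{-f_k}e^{\alpha\ell_k}\gamma_k\}. \tag{7}
$$
If $\gamma_{k+1}=1$, reset $\xi$ to zero.

**Lemma 3.3.** *For every $k$, we have $h_k\le(2\log2)/\alpha<1$ and, with $p=\sigma(s_k)$,*
$$
|x(s_k)|_p\le\rho_k,\qquad |x(s_k)-\xi(s_k)|_p\le\gamma_k\rho_k. \tag{8}
$$
*Moreover, $|x(t)|_p\le2\rho_k$ on window $k$.*

*Proof.* We have $h_0=\delta$. The nominal length can increase only after a complete window with $e^{\alpha h_k}<2$, and then it at most doubles. This proves the bound on $h_k$.

Assume (8), and put $\tilde x:=x-\xi$. On the window,
$$
\dot{\tilde x}=A_p\tilde x,\qquad \dot x=(A_p+B_pK_p)x-B_pK_p\tilde x.
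$$
Since $e^{\alpha h_k}\le4$ and $\gamma_kh_k\le\delta$, variation of constants gives
$$
|x(s_k+t)|_p\le e^{-\lambda t}\rho_k\left(1+b\gamma_k\int_0^te^{\alpha s}ds\right)\le e^{4b\delta-\lambda t}\rho_k\le2\rho_k.
$$
Hence the quantizer does not saturate, and the first inequality of (8) holds at $s_{k+1}$.

If the window is complete, then $C_pe^{A_pt}(z-\tilde x(s_k))$ is an orthogonal projection of the quantization error in $L^2[0,h_k]$. Lemma 3.1 yields
$$
|z-\tilde x(s_k)|_p\le\Upsilon h_k^{-r}\Delta\mu=\gamma_k\rho_k/2.
$$
After updates 1 and 2, the estimation error is therefore at most
$$
c^{n_k}2^{-f_k}e^{a\ell_k}\gamma_k\rho_k\le2^{-f_k}e^{\alpha\ell_k}\gamma_k\rho_{k+1}.
$$
If $\xi$ is reset, the error is $x$ itself, whose norm is at most $\rho_{k+1}$. In both cases (8) holds at $s_{k+1}$. ∎

### C. Convergence and Lyapunov stability

*Proof of Theorem 2.2.* Put $t:=s_k-s_0$, $N:=N_\sigma(s_k,s_0)$, and $F:=\sum_{i<k}f_i$. From $h_k<1$ and (7),
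$$
\delta^r\le\gamma_k\le2^{-F}e^{\alpha t}.
$$
Every window is complete or ends at a switch. Hence
$$
k\le N+F\le N+2\alpha t+2r\log(1/\delta).
$$
In particular, $s_k\to\infty$. Substituting this count into (7), we obtain
$$
\log\frac{\rho_k}{\rho_0}\le(\log c+4b\delta)N-(\lambda-8\alpha b\delta)t+8rb\delta\log(1/\delta).
$$
By (2), $\rho_k$ decays exponentially in $t$ if
$$
\tau_a>\frac{\log c+4b\delta}{\lambda-8\alpha b\delta}. \tag{9}
$$
Since $b\ge\lambda$, (9) implies $\tau_a>4\delta$, so Lemma 3.2 applies. The right side of (9) is at most $\tau_L+8b(1+2\alpha\tau_L)\delta/\lambda$. This defines $\overline\kappa$, and Lemma 3.3 gives convergence.

For Lyapunov stability we use the dead-zone argument of [1], [3]. Fix $\tau_a$, $N_0$, and $\eta>0$. The above estimates are uniform for $|x(0)|\le1$. Thus there is $T$ such that all these solutions satisfy $|x(t)|<\eta$ for $t\ge T$.

On $[0,T]$, the parameter $\mu$ has a uniform positive lower bound, because $\mu\ge1$ in the first stage and $\rho_k\ge e^{-\lambda T}\rho_0$ in the second. The uncontrolled response on $[0,T]$ is bounded by a uniform multiple of $|x(0)|$. If $x(0)$ is small enough, induction over the windows gives $v=0$, $\xi=0$, and $u=0$ on $[0,T]$, and also $|x(t)|<\eta$ there. ∎

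## IV. The proof of the lower bounds

### A. Hiding a family of initial states

As in data-rate lower bounds [14], we keep a set of initial states indistinguishable. Here we compare the differences between their outputs with the size of the output itself.

Fix a finite-valued Borel map $q^\circ$ such that

- $|q^\circ(z)-z|\le\Delta/2$ for $|z|\le M+\Delta/2$;
- $|q^\circ(z)|>M$ for $|z|>M+\Delta/2$;
- $q^\circ(z)=0$ for $|z|\le\Delta/2$.

Outside the dead zone, radial clipping to the ball of radius $M+\Delta$ followed by fine rounding gives such a map. The triangle inequality shows that
$$
z\mapsto q^\circ(z+Ez)\ \text{ satisfies (3) whenever }\ \|E\|\le\epsilon/2. \tag{10}
$$

Fix a scheme, vectors $x_0$ and $d_0$, and numbers $P>0$ and $\kappa\in(0,1]$. Put
$$
\omega:=\kappa\epsilon/3,\qquad I_j:=[jP,(j+1)P).
$$
For given $\sigma$ and $u$, let $x^\theta$ and $y^\theta$ be the state and the output starting from $x_0+\theta d_0$. Then $x^\theta=x^0+\theta d$, where $d$ is the uncontrolled solution starting from $d_0$.

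A *record* on $I_0\cup\dots\cup I_J$, where $J$ may be infinite, consists of signals $(\sigma,\mu,v,u)$ and numbers $\theta_0=0,\theta_1,\dots$. The signals must obey (2) and the rule of the scheme. In addition,
$$
|\theta_j-\theta_{j-1}|\le\tfrac23\omega^{j-1}\qquad(j\ge1), \tag{11}
$$
and, on each $I_j$,
$$
v=\mu\,q^\circ(y^{\theta_j}/\mu), \tag{12}
$$
$$
|y^{\theta_j}|\ge\kappa\omega^{j-1}|C_\sigma d|. \tag{13}
$$

**Lemma 4.1.** *(a) Take a record on $[0,jP)$, any $\theta_j$ satisfying (11), and any continuation of $\sigma$ satisfying (2). The signals can be continued according to the scheme so that (12) holds for all $t\ge jP$.*

*(b) An infinite record yields an admissible quantizer and a closed-loop solution such that*
$$
|y(t)|\ge\omega^j|C_{\sigma(t)}d(t)|\qquad(t\in I_j,\ j\ge0). \tag{14}
$$

*Proof.* Let $\theta:=\theta_j$ in (a) and $\theta:=\lim_j\theta_j$ in (b). Consider an interval $I_i$ of the record. Since $\omega\le1/3$, (11) gives $|\theta-\theta_i|\le\omega^i$. By (13),
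$$
|y^\theta-y^{\theta_i}|\le\omega^i|C_\sigma d|\le\tfrac\epsilon3|y^{\theta_i}|.
$$
Hence $|y^\theta|\ge\frac23|y^{\theta_i}|$ and $|y^\theta-y^{\theta_i}|\le\frac\epsilon2|y^\theta|$. On $I_i$, define
$$
E(t):=\frac{(y^{\theta_i}-y^\theta)(y^\theta)^\top}{|y^\theta|^2},
$$
with $E(t)=0$ where $y^\theta=0$. By (10), $q_t(z):=q^\circ(z+E(t)z)$ is admissible, and it produces the recorded $v$ from $y^\theta$. Thus $x^\theta$ is a closed-loop solution.

For (a), put $q_t=q^\circ$ for $t\ge jP$ and use well-posedness. For (b), combine $|y^\theta|\ge\frac23|y^{\theta_i}|$ with (13). ∎

If sliding solutions are admitted, as in [1], the same proof applies with $q^\circ$ replaced by its Filippov regularization. Indeed, regularization commutes with composition by the invertible map $I+E(t)$.

It remains to secure (13) in each example. We use the following observation.

> (∗) Given two real numbers, some $\theta_j$ satisfying (11) is at distance at least $\omega^{j-1}/3$ from both.

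One of the three points $\theta_{j-1}$ and $\theta_{j-1}\pm\frac23\omega^{j-1}$ has this property.

### B. The order of the remainder

We need switching patterns with vanishing moments. The next lemma is a classical special case of the Hobby–Rice theorem [15].

**Lemma 4.2.** *On every bounded interval $J$ of positive length, there is a function $\varsigma$ with values $\pm1$ and between $1$ and $r$ sign changes such that $\int_J\varsigma(s)s^ie^sds=0$ for $0\le i<r$.*

*Proof.* Minimize $\int_J|s^r-\pi(s)|e^sds$ over polynomials $\pi$ of degree less than $r$. The residual has at most $r$ zeros, so we may differentiate with respect to the coefficients. The sign of the optimal residual then satisfies the identities. The identity for $i=0$ forces a sign change. ∎

*Proof of Theorem 2.3.* The proof consists of four steps.

*1) The plant.* Let $\mathcal P=\{-1,0,1\}$ and $x=(m,w,\zeta)\in\mathbb R\times\mathbb R^r\times\mathbb R$. In mode $p$, let
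$$
\begin{aligned}
\dot m&=-\lambda m,\\
\dot w_i&=-\lambda w_i+w_{i+1}+u_i\qquad(i<r),\\
\dot w_r&=-\lambda w_r+p\zeta+u_r,\\
\dot\zeta&=(|p|-\lambda)\zeta+u_{r+1}.
\end{aligned}
$$
The output is $x$ in mode $0$ and $(m,w_1,0,\dots,0)$ in modes $\pm1$. A switch into mode $\pm1$ multiplies $x$ by $c$. A switch into mode $0$ acts by
$$
(m,w,\zeta)\mapsto c\left(\frac{m+\zeta}2,\ w,\ \frac\zeta2\right).
$$
All jump matrices have norm at most $c$, and we can choose $K_p$ with $A_p+B_pK_p=-\lambda I$. In modes $\pm1$, the uncontrolled output and its first $r$ derivatives determine $x$. Thus Assumption 2.1 holds with the Euclidean norm.

*2) The switching signal.* Take $\kappa=1/5$, so that $\omega=\epsilon/15$. Put $T:=\lceil\log(30/\epsilon)\rceil+1$. For $i=1,\dots,T$, divide $[i-1,i)$ into $\lceil e^{i/r}\rceil$ equal blocks. Apply Lemma 4.2 on each block to obtain a right-continuous $\varsigma:[0,T)\to\{\pm1\}$.

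Consider the chain
$$
\dot{\bar w}_i=\bar w_{i+1}\ \ (i<r),\qquad \dot{\bar w}_r=\varsigma(s)e^s,\qquad \bar w(0)=0.
$$
By the moment identities, $\bar w$ vanishes at the end of every block. On a block $J\subset[i-1,i)$, we therefore have
$$
|\bar w_1|\le|J|^re^i/r!\le1. \tag{15}
$$

On each $I_j$, let $\sigma$ stay in mode $0$ for time $P-T$ and then follow $\varsigma$. The number of blocks lies between $e^{T/r}$ and $2(r+1)e^{T/r}$. The number $N$ of switches per period thus satisfies
$$
e^{T/r}\le N\le3(r+1)^2e^{T/r}. \tag{16}
$$
Set
$$
\tau_a:=\tau_L+\frac1{2\lambda N},\qquad P:=N\tau_a.
$$
Since $\tau_L>0$, (16) gives $P>T$ for small $\epsilon$. By periodicity, $\sigma\in\mathcal S(\tau_a,N)$.

*3) The hidden solution.* Put $g(t):=c^{N_\sigma(t,0)}e^{-\lambda t}$ and $\beta:=e^T/(e^T-1)$, and take $d_0:=(\beta,0,1)$. During the first period, $d/g$ moves from $(\beta,0,1)$ to $(\beta,0,e^T)$. Since $\beta+e^T=\beta e^T$, the switch into mode $0$ sends it to $(e^T/2)d_0$. Also $g(jP)=e^{-j/2}$. Hence
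$$
d(jP)=e^{-j/2}(e^T/2)^jd_0. \tag{17}
$$
Let $d_m$ be the first component of $d$. By (15) and $\beta\ge1$, we have $|C_\sigma d|\le\sqrt2\,d_m$ at all times.

*4) The record.* On each $I_j$, the ratio $m^\theta/d_m$ is constant, whatever the input. If the first component of $x_0$ is large enough, (13) holds on $I_0$.

For $j\ge1$, the preceding record determines $m^\theta(jP)$ as an affine function of $\theta$ with slope $d_m(jP)$. Use (∗) to choose $\theta_j$ away from its zero. On $I_j$ we then have
$$
|y^{\theta_j}|\ge|m^{\theta_j}|\ge\tfrac13\omega^{j-1}d_m\ge\tfrac15\omega^{j-1}|C_\sigma d|.
$$
Lemma 4.1(a) therefore produces an infinite record.

Since $\omega e^T/2\ge e$, (14) and (17) give $|y(jP)|\ge e^{j/2}$. Thus $\tau^*(\epsilon)\ge\tau_L+1/(2\lambda N)$. Finally, $e^T\le30e^2/\epsilon$ and (16) give $N\le666(r+1)^2\epsilon^{-1/r}$. ∎

### C. The leading term and the chatter bound

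For the plant (5), put $m:=x_1-x_2$. Between switches, $\dot m=-\lambda m$ for every input. A switch acts by
$$
(m,x_2)\mapsto\big(m-(c-1)x_2,\ cx_2\big).
$$

*Proof of Theorem 2.4.* The proof again consists of four steps.

*1) Exact feedback.* Take $u=-k_0x_2$ with $(\lambda+k_0)\tau_a>\log c$. By (2), $x_2$ decays exponentially. The state $x_1$ has no jumps and obeys $\dot x_1=-\lambda x_1-k_0x_2$. This proves (a).

*2) Necessity in (b).* Put $N:=N_0$, $P:=N\tau_a$, $\kappa:=1/5$, and $d_0:=(0,1)$. Then $|d(t)|=c^{N_\sigma(t,0)}e^{-\lambda t}$. We use no switch in $I_0$, so (13) holds there if the first component of $x_0$ is large enough. For $j\ge1$, we place $N$ switches in $[jP,jP+\tau_a)$, the first at $jP$, and no others in $I_j$.

Every such signal satisfies (2). To see this, suppose that the switches in $(s,t]$ belong to bursts $j,\dots,j+i$, and that both extreme bursts are met. If $s<jP$, there are at most $(i+1)N$ switches and $t-s\ge iP$. Otherwise there are at most $(i+1)N-1$ switches and $t-s\ge iP-\tau_a$.

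Suppose that a record has been built on $[0,S)$, where $S=jP$. Put $D:=|d(S^-)|$. The functions $x_2^\theta(S^-)$ and $(x_1^\theta-c^Nx_2^\theta)(S^-)$ are affine in $\theta$, with slopes $D$ and $-c^ND$. By (∗), we can choose $\theta_j$ so that
$$
|x_2^{\theta_j}(S^-)|\ge\tfrac13\omega^{j-1}D,\qquad
|(x_1^{\theta_j}-c^Nx_2^{\theta_j})(S^-)|\ge\tfrac13\omega^{j-1}c^ND.
$$
If all $N$ jumps took place at time $S$, we would have
$$
\begin{aligned}
|x_2^{\theta_j}|&\ge\tfrac13\omega^{j-1}|d|\quad\text{after each jump},\\
|m^{\theta_j}|&\ge\tfrac13\omega^{j-1}|d|\quad\text{after the last jump}.
\end{aligned}\tag{18}
$$

We now place the jumps at distinct times. After each one, use Lemma 4.1(a) to continue the closed loop as if no further switch would occur. The resulting state is continuous. We can therefore put the next switch so soon that the state stays within a prescribed distance $\eta$ of its value just after the preceding jump. By causality, inserting this switch does not change the past.

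The total deviation from simultaneous jumps is at most $Nc^N\eta$. For small $\eta$, the first inequality of (18) holds throughout the burst, and the second holds at its end, with $1/3$ replaced by $\sqrt2/5$. After the burst, $|m^{\theta_j}|/|d|$ is constant. Since $|y|\ge\max\{|x_2|,|m|/\sqrt2\}$, (13) holds on all of $I_j$.

We thus obtain an infinite record. By (14), a closed-loop solution satisfies
$$
|y(((j+1)P)^-)|\ge e^{-\lambda P}(\epsilon G/15)^j.
$$
It is unbounded if $M/\Delta<G/15$.

*3) Sufficiency in (b).* Condition (6) implies $3\epsilon<1$ and
$$
1+3\epsilon(c^{N_0}-1)=e^{\lambda'\tau_aN_0}\quad\text{for some }\lambda'\in(0,\lambda). \tag{19}
$$
Use windows of nominal length $\delta:=\min\{1,\tau_a/(2N_0)\}$, and first zoom out as in Lemma 3.2. Afterwards we maintain numbers $\rho$ and $\beta$ such that
$$
e^{\lambda t}|m|\le\rho,\qquad e^{\lambda t}|x_2|\le\beta,\qquad 3\epsilon\rho\le\beta\le\rho. \tag{20}
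$$
Initially, $\rho=\beta=2e^{\lambda s_0}\rho_0$.

On a window starting at $s$, set
$$
\mu=3e^{-\lambda s}\rho/M,\qquad u(t)=-e^{-\lambda(t-s)}v_2(s)/\delta.
$$
The quantizer does not saturate at $s$. Hence $e^{\lambda t}x_2$ moves linearly toward a number of modulus at most $3\epsilon\rho$, which it reaches if the window is complete.

After a complete window, reset $\beta$ to $3\epsilon\rho$. Then, if a switch occurs, replace $(\rho,\beta)$ by $(\rho+(c-1)\beta,\,c\beta)$. The latter update is also made after an incomplete window. It keeps $\rho-\beta$ fixed and does not decrease $\beta/\rho$, so (20) is preserved.

Consecutive switches with no reset between them are less than $\delta$ apart. By (2), such a group has at most $N_0$ members. The group before the first reset multiplies $\rho$ by at most $c^{N_0}$. After a reset, $i\le N_0$ switches multiply $\rho$ by
$$
1+3\epsilon(c^i-1)\le e^{\lambda'\tau_ai}.
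$$
Here we used (19) and the convexity of $i\mapsto\log(1-3\epsilon+3\epsilon c^i)$. By (2) and (20), $x$ decays at rate $\lambda-\lambda'$, uniformly for bounded initial states.

Lyapunov stability follows as in Section III-C. Indeed, $\mu$ is bounded below on bounded intervals, and $u=0$ as long as $v=0$.

*4) The threshold.* If $\tau_a<\tau_L$, then $G\to\infty$ as $N_0\to\infty$, so (b) gives $\tau^*(\epsilon)\ge\tau_L$. If $\tau_a>\tau_L$, the input $u=0$ stabilizes. This proves (c). ∎

### D. Removing the jumps and the drift

*Proof of Theorem 2.5(a).* Let $y=x=(x_1,z)\in\mathbb R\times\mathbb R^2$ and $k_0\ge1$. Define three modes by
$$
\begin{aligned}
p=0:&\quad \dot x_1=-x_1+u_1,&&\dot z=-z+u,\\
p=1,2:&\quad \dot x_1=-x_1,&&\dot z=k_0H_pz,
\end{aligned}
\qquad H_1=H_2^\top=\begin{bmatrix}-1&0\\8&-1\end{bmatrix}.
$$
All modes are Hurwitz and fully measured, so Assumption 2.1 holds.

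The feedback $u=-(k_0-1)z$ gives $\dot z=k_0H_\sigma z$, where $H_0=-I$. By [4] and time scaling, this system is exponentially stable on every $\mathcal S(\tau,N_0)$ if $k_0$ is large enough. The same then holds for $x_1$.

The symmetric matrix
$$
e^{H_2}e^{H_1}=e^{-2}\begin{bmatrix}65&8\\8&1\end{bmatrix}
$$
has an eigenvalue $\varrho>e^2$ with a unit eigenvector $\phi$ whose entries are positive. Take $d_0=(0,\phi)$ and $P=2n+1$. Use mode $0$ on $I_0$. On each later $I_j$, run the pair of modes $1,2$ a total of $n$ times, with time $1/k_0$ in each mode, and then return to mode $0$. This signal lies in $\mathcal S(1,2n+1)$.

Put $m:=x_1-z_1$. In mode $0$, the ratio $|m^\theta|/|d|$ is constant for every input. A suitable $x_0$ therefore gives (13) on $I_0$.

The input has no effect during a burst. Hence the record on $[0,jP)$ determines both $\phi^\top z^\theta(jP)$ and the value of $m^\theta$ at the end of the burst. Both are nonconstant affine functions of $\theta$. Choose $\theta_j$ away from their zeros by (∗).

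Each pair of modes multiplies both $\phi^\top z$ and $d$ by $\varrho$. Thus $|z^{\theta_j}|\ge\frac13\omega^{j-1}|d|$ at the start of every pair. Within a pair, the transition matrices of $z$ and their inverses are bounded by an absolute constant. After the burst, $|m^{\theta_j}|\ge\frac13\phi_1\omega^{j-1}|d|$. It follows that (13) holds with an absolute constant $\kappa$.

The lower bound (14) grows by a factor of at least $\omega\varrho^ne^{-2n-1}$ per period. For every $\epsilon$, this exceeds $1$ when $n$ is large. Hence $\tau^*(\epsilon)\ge1$. ∎

*Proof of Theorem 2.5(b).* Append $\chi\in\mathbb R^2$ to the state and to the output, with
$$
\dot\chi=-\operatorname{diag}(\lambda,\lambda+1)\chi
$$
and no jumps. Assumption 2.1 is preserved with the norms $(|x|_p^2+|\chi|^2)^{1/2}$. So are the statements on exact feedback.

Repeat the constructions with $\chi(0)=(1,1)$ and with zeros appended to $d_0$. The left side of (13) can only increase, and the right side is unchanged.

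The last two entries $z',z''$ of $z=y(t)/\mu(t)$ satisfy $\log(z'/z'')=t$, whatever the zoom. For any family $(q_t)$ used in Lemma 4.1, define
$$
q(z):=\begin{cases}q_{\log(z'/z'')}(z)&\text{if }z'\ge z''>0,\\ q^\circ(z)&\text{otherwise.}\end{cases}
$$
This map is Borel and has finite range. It satisfies (3), because those conditions are pointwise. It also produces the same measurements along the solution as $(q_t)$ does. ∎

## V. Numerical example

Consider (5) with $c=2$, $\lambda=1$, and $\tau_a=\tau_L/2\approx0.347$. With the exact output, $u=-2x_2$ stabilizes for every chatter bound. With a quantized output we have $G=2^{N_0/2}$, and Theorem 2.4(b) gives the following values.

| $M/\Delta$ | A stabilizing scheme exists for | No scheme stabilizes for |
|---|---|---|
| $2^{8}$ | $N_0\le12$ | $N_0\ge24$ |
| $2^{16}$ | $N_0\le28$ | $N_0\ge40$ |
| $2^{32}$ | $N_0\le60$ | $N_0\ge72$ |

Each additional bit of resolution moves both limits by two switches. Faster sampling and faster zooming cannot change the last column.

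## VI. Concluding remarks

For origin-centered zooming quantizers known only through (3), we have shown that an average dwell time $\tau_L+O((\Delta/M)^{1/r})$ suffices for all chatter bounds when $\Delta/M$ is small. Examples show that the order of the remainder is optimal, and that $\tau_L$ may be necessary even when exact feedback works at every positive average dwell time.

These lower bounds concern the worst case over plants. It remains open to characterize $\lim_{\epsilon\to0}\tau^*(\epsilon)$ for a given plant, and to decide when it equals the threshold for exact measurements.
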